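\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Passive states asymptotically optimize the output of multimode quantum Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among the one-mode states with a given spectrum, the passive state produces the least noisy output of every phase-covariant quantum Gaussian channel, in the sense of majorization. This theorem is false for two or more modes. We prove that it is restored when the number $n$ of modes is large. For $n$ copies of a phase covariant or contravariant Gaussian channel with nonzero gain, the passive input maximizes the sum of the $K$ largest output eigenvalues up to an error that vanishes as $n\to\infty$. The error is uniform over all inputs, however entangled or energetic, provided that $(\ln K)/n$ stays in a compact interval above the minimum output entropy of the channel. For flat input spectra with entropy proportional to $n$ we determine the optimum, which is a Gaussian distribution function of $\ln K$ with an explicit width of order $\sqrt n$. As an application, we prove a strong converse for degraded phase-covariant broadcast channels, under a maximum photon number constraint and for error probabilities with sum below one.
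\end{abstract}

\maketitle

\section{Introduction}
Loss, amplification and thermal noise in optical links are described by phase-covariant quantum Gaussian channels \cite{holevo}. The noise of a received signal is encoded in the spectrum of its density matrix. The von Neumann entropy summarizes this spectrum in one number, which suffices for asymptotic communication rates. With a prescribed error probability one needs the largest weight that the state can have on a subspace of dimension $K$, that is, the sum of its $K$ largest eigenvalues. A state \emph{majorizes} another if all these sums are at least as large.

For one mode the optimal inputs are known. De Palma, Trevisan and Giovannetti proved that the output of a state is majorized by the output of its passive rearrangement, in which the same eigenvalues are placed in decreasing order on the Fock states \cite{passive}. This theorem underlies their determination of the $p\to q$ norms of the quantum-limited channels \cite{norms} and their proof that thermal states minimize the output entropy at fixed input entropy \cite{cmoe}. It fails already for two modes \cite{singlejump,review}, so it gives no information on signals that extend over many channel uses.

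The classical counterpart of the theorem is the Riesz rearrangement inequality \cite{liebloss}. It implies that, among all pairs of sets with given volumes, Gaussian noise is most likely to carry a uniform point of the first into the second when they are concentric balls. In high dimension this fixes the smallest volume that captures the output with any given probability, including the correction of order $\sqrt n$ to its logarithm. The Entropy Power Inequality concerns only the term of order $n$.

In the quantum multimode setting, the output of the vacuum majorizes every other output \cite{ghm}. The minimum output entropy at fixed input entropy was found for entanglement-breaking channels in \cite{eb}. For all attenuators it follows from the recent proof of the entropy photon-number inequality \cite{epni}. Ref.~\cite{bm} obtains it independently for additive noise and for a range of attenuators. Sharp inequalities for Schatten norms have also appeared \cite{ga,young}. Entropies and norms control the mean and the exponential moments of the logarithm of the output eigenvalues, and do not determine the optimal distribution function.

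Here we prove that passive inputs are asymptotically optimal for this distribution function. For $n$ copies of a channel with nonzero gain, passive rearrangement decreases the sum of the $K$ largest output eigenvalues by at most $o(1)$. This holds uniformly in the input, whenever $(\ln K)/n$ lies in a compact interval above the minimum output entropy (Theorems \ref{thm:main} and \ref{thm:contra}). For flat inputs with entropy proportional to $n$ we compute the optimum (Theorem \ref{thm:flat}). We also show that, under a maximum photon number constraint, the rates of a degraded broadcast channel cannot exceed the coherent-state region of \cite{gse} as long as the sum of the two error probabilities stays below one (Theorem \ref{thm:bc}).

As in \cite{passive}, we follow the spectrum along a Gaussian semigroup. The new step is a comparison of the logarithm of the eigenvalues with a one-dimensional diffusion. We localize the state in a spectral window of width $\sqrt n$. Either the localized state produces entropy appreciably faster than a thermal state, or its eigenvalue ratios are nearly thermal, and in that case it also spreads at the thermal rate. This alternative rests on a stability estimate uniform in $n$, which we derive by perturbing the variational argument of \cite{epni}.

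Section \ref{sec:setup} fixes the notation and Section \ref{sec:opt} proves the theorems. The estimates behind the comparison are proved in the appendices.

\section{Bosonic Gaussian systems}\label{sec:setup}
We consider $n$ modes with ladder operators $a_1,\dots,a_n$ and total photon number $\hat N=\sum_ja_j^\dag a_j$. The one-mode thermal state $\omega_E$ with mean photon number $E$ has entropy and inverse temperature
\begin{equation}
g(E)=(E+1)\ln(E+1)-E\ln E\,,\qquad \beta=g'(E)=\ln(1+1/E)\,.
\end{equation}
Up to a phase rotation, a one-mode phase-covariant Gaussian channel $\Phi$ is determined by its gain $\tau$ and its noise $\nu$:
\begin{equation}
\Phi(\omega_E)=\omega_{E'}\,,\qquad E'=\tau E+\nu\,,\qquad \nu\ge0\,,\qquad\bar\nu:=\nu+1-\tau\ge0\,.
\end{equation}
We always assume $\tau>0$, and put $\beta'=g'(E')$. The minimum output entropy is $g(\nu)$. The additive-noise channel $\mathcal N_t$ has $\tau=1$ and $\nu=t$. Every $\Phi$ is a quantum-limited attenuator ($\nu=0$) followed by a quantum-limited amplifier ($\bar\nu=0$) \cite{holevo}. Inside proofs we write $\Phi$ for $\Phi^{\otimes n}$.

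We have $\Phi^{\otimes n}=e^{\mathcal L_{u,v}}$, where
\begin{equation}
\mathcal L_{u,v}\rho=\sum_j u\left(a_j^\dag\rho a_j-\tfrac12\{a_ja_j^\dag,\rho\}\right)+v\left(a_j\rho a_j^\dag-\tfrac12\{a_j^\dag a_j,\rho\}\right),\qquad (u,v)=\frac{\ln\tau}{\tau-1}\,(\nu,\bar\nu)\,.
\end{equation}
Here and below, quotients are extended by continuity. Under this semigroup $\hat N$ is a birth and death process with rates $u(k+n)$ and $vk$. If the input contains $k$ photons, the output photon number has
\begin{equation}\label{eq:moments}
\text{mean }\ \tau k+n\nu\qquad\text{and variance }\ k\tau(2\nu+1-\tau)+n\nu(\nu+1)\,.
\end{equation}
For given rates with $u+v>0$ we define $\mu(s)=u(1-s)+vs$ and
\begin{equation}\label{eq:coeff}
A(E)=\int_0^1\frac{\mu(s)\,ds}{E+s}\,,\qquad
\gamma(E)=u-\frac{u}{\beta E}-v+\frac{v}{\beta(E+1)}\,,\qquad
\Gamma(E)=\beta^2\big(u(E+1)+vE\big)\,.
\end{equation}
The entropy per mode of a thermal state changes at the rate $u-v+A$, and $\gamma$ is the derivative of $A$ with respect to $g(E)$. Since $1/(E+1)<\beta<1/E$, we have $d\gamma/dE>0$.

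Order the Fock basis by nondecreasing total photon number, breaking ties in any fixed way, and let $\Pi_M$ project onto its first $M$ vectors. If $\rho$ has eigenvalues $p_1\ge p_2\ge\dots$, we put
\begin{equation}
F_K(\rho)=\sum_{i\le K}p_i\,,\qquad \rho^\downarrow=\sum_{M\ge1}(p_M-p_{M+1})\,\Pi_M\,.
\end{equation}
The state $\rho^\downarrow$ is the passive rearrangement of $\rho$. By Ky Fan's principle, $F_K(\rho)$ is the maximum of $\Tr Q\rho$ over $0\le Q\le\mathbb I$ with $\Tr Q\le K$. It is therefore convex and continuous.

Let $\mathcal S$ be the set of states with $\Tr\rho\hat N^2<\infty$. Gaussian channels preserve $\mathcal S$, and $\rho_t=e^{t\mathcal L_{u,v}}\rho$ is continuously differentiable in trace norm for $\rho\in\mathcal S$. For $\rho=\sum_ip_i|i\rangle\langle i|\in\mathcal S$ we set
\begin{equation}
w_{il}=\sum_j|\langle i|a_j|l\rangle|^2\,,\qquad \xi_{il}=\ln(p_i/p_l)\in[-\infty,\infty]\,.
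\end{equation}
Double sums run over the pairs with $p_i+p_l>0$. The commutation relations give
\begin{equation}\label{eq:sumrule}
\sum_{il}w_{il}\big(G(p_i)-G(p_l)\big)=n\Tr G(\rho)\qquad\text{if }G(p)=O(p)\,.
\end{equation}
Let $f\in C^1[0,1]\cap C^2(0,1]$ be convex with $f(0)=0$. Klein's inequality gives $\frac d{dt}\Tr f(\rho_t)=\Tr f'(\rho_t)\mathcal L_{u,v}\rho_t$. With $G(p)=\int_0^pzf''(z)\,dz$ and \eqref{eq:sumrule}, this becomes
\begin{equation}\label{eq:evol}
\frac d{dt}\Tr f(\rho_t)=-n(u-v)\Tr G(\rho_t)-\mathcal B_G(\rho_t)\,,
\end{equation}
where
\begin{equation}
\mathcal B_G(\rho)=\sum_{il}w_{il}\big[uB(p_i,p_l)+vB(p_l,p_i)\big]\,,\qquad B(p,q)=\int_q^p\Big(\frac pz-1\Big)\,dG(z)\ge0\,.
\end{equation}

\section{Gaussian optimization}\label{sec:opt}
We first recall the one-mode result.
\begin{thm}[Majorization for one mode \cite{passive}]\label{thm:one}
For every one-mode phase-covariant Gaussian channel $\Phi$, every one-mode state $\rho$ and every $K$, we have $F_K(\Phi(\rho))\le F_K(\Phi(\rho^\downarrow))$.
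\end{thm}
A variant of the example in \cite{singlejump} shows what goes wrong for $n\ge2$. Let $\rho$ be the uniform mixture of $0$, $1$ and $2$ photons in the first mode, with the other modes empty. For the quantum-limited attenuator with $0<\tau<1$,
\begin{equation}\label{eq:counter}
F_2\big(\Phi^{\otimes n}(\rho)\big)=1-\tau^2/3>1-\tau/3=F_2\big(\Phi^{\otimes n}(\rho^\downarrow)\big)\,.
\end{equation}
The violation does not decrease with $n$, so a general multimode theorem must restrict $K$. We begin with inputs whose spectrum is flat. Let $\Theta$ be the standard normal distribution function.

\begin{thm}[Optimal output spectrum for flat inputs]\label{thm:flat}
Let $\Phi$ be a phase-covariant Gaussian channel with $\tau>0$ and $(\tau,\nu)\ne(1,0)$. Let $M$ and $K$ be positive integers with $\ln M=ng(E)$, where $E$ lies in a fixed compact subset of $(0,\infty)$. Put
\begin{equation}
V=\beta'^2\left[E'(E'+1)-\tau^2E(E+1)\right]>0\,.
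\end{equation}
Then, as $n\to\infty$ and uniformly in $M$ and $K$,
\begin{equation}\label{eq:flat}
\sup_PF_K\big(\Phi^{\otimes n}(P/M)\big)=\Theta\left(\frac{\ln K-ng(E')}{\sqrt{nV}}\right)+o(1)=\Tr\big[\Pi_K\,\Phi^{\otimes n}(\Pi_M/M)\big]+o(1)\,,
\end{equation}
where $P$ ranges over all $n$-mode projectors of rank $M$.
\end{thm}
\begin{proof}
We first evaluate the last expression. The subspace $\hat N\le k$ has dimension $\binom{n+k}k$, whose logarithm is $ng(k/n)+O(\ln n)$ for $k=O(n)$. Hence the state $\Pi_M/M$ contains $nE+O(\ln n)$ photons with probability $1-O(1/n)$. The law of the output photon number depends only on the total input number. We may therefore compute it with the input photons spread evenly over the modes, so that it is a sum of $n$ independent variables with bounded third moments. By \eqref{eq:moments} and the Berry--Esseen theorem, it is asymptotically normal with mean $nE'$ and variance $nV/\beta'^2$. The dimension formula now gives the second equality in \eqref{eq:flat} when $\ln K-ng(E')=O(\sqrt n)$, and monotonicity in $K$ gives it in general.

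It remains to bound the supremum from above. By continuity we may assume $\rho_0=P/M\in\mathcal S$. For $0\le t\le1$ let $\rho_t=e^{t\mathcal L_{u,v}}\rho_0$, and let $E_t$ solve $\dot E_t=u(E_t+1)-vE_t$ with $E_0=E$. We measure the eigenvalues in the coordinate
\begin{equation}
x_t(p)=\frac{-\ln p-ng(E_t)}{\sqrt n}\,,
\end{equation}
and compare them with the diffusion
\begin{equation}
dX_t=\gamma(E_t)X_t\,dt+\sqrt{\Gamma(E_t)}\,dW_t\,.
\end{equation}
If $X_0=0$, the variance of $X_t$ solves $\dot V_t=2\gamma V_t+\Gamma$. It equals $g'(E_t)^2[E_t(E_t+1)-e^{2(u-v)t}E(E+1)]$, so $X_1$ is centered normal with variance $V$.

Fix a logistic function $U(x)=1/(1+e^{c(x-x_*)})$ with $c>0$. Put $U_t(x)=\mathbb E[U(X_1)\,|\,X_t=x]$ and $\chi_t=-U_t'$. The backward equation reads
\begin{equation}\label{eq:backward}
\partial_tU_t=\gamma\,x\chi_t+\tfrac12\Gamma\chi_t'\,.
\end{equation}
The function $\chi_t$ is a rescaled Gaussian convolution of a logistic density. Hence it is positive, and $\chi_t'/\chi_t$, $\chi_t''/\chi_t$ and $(1+|x|)\chi_t$ are bounded uniformly in $t$ and $E$. Define
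\begin{equation}
f_t(p)=\int_0^pU_t(x_t(z))\,dz\,,\qquad G(p)=\int_0^p\chi_t(x_t(z))\,dz\,,\qquad G_1(p)=\int_0^p\chi_t'(x_t(z))\,dz\,.
\end{equation}
Then $f_t$ is convex, $pf_t''(p)=G'(p)/\sqrt n$, and $f_t(p)=pU_t(x_t(p))+O(p/\sqrt n)$. Since $\partial_tx_t=-\sqrt n\,(u-v+A)$, Eq.~\eqref{eq:backward} gives
\begin{equation}
\partial_tf_t(p)=\sqrt n\,(u-v+A)\,G(p)+\gamma\,x_t(p)G(p)+\tfrac12\Gamma G_1(p)+O(p/\sqrt n)\,.
\end{equation}
Let $p_i$ be the eigenvalues of $\rho_t$. Adding the contribution \eqref{eq:evol} of the evolution, we obtain
\begin{equation}
\frac d{dt}\Tr f_t(\rho_t)=\sum_i\left[\sqrt n\,A\,G(p_i)+\gamma\,x_t(p_i)G(p_i)+\tfrac12\Gamma G_1(p_i)\right]-\frac{\mathcal B_G(\rho_t)}{\sqrt n}+O(n^{-1/2})\,.
\end{equation}
By Lemma \ref{lem:flux} of Appendix \ref{app:flux}, the right-hand side is at most $O(n^{-1/250})$, uniformly in the state. All the nonzero eigenvalues of $\rho_0$ have $x_0=0$. Integrating in $t$, we find that the eigenvalues of $\rho_1$ satisfy
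\begin{equation}
\sum_ip_i\,U(x_1(p_i))\le\mathbb E[U(X_1)\,|\,X_0=0]+O(n^{-1/250})\,.
\end{equation}
We let first $n\to\infty$ and then $c\to\infty$. This shows that the eigenvalues with $x_1(p_i)\le x$ have total weight at most $\Theta(x/\sqrt V)+o(1)$. The bound is uniform in $x$, because both sides are monotone and $\Theta$ is a continuous distribution function. The claim follows from
\begin{equation}
F_K(\rho_1)\le\frac1n+\sum_{i:\,p_i\ge1/(nK)}p_i\,.
\end{equation}
\end{proof}

The optimal output subspace in \eqref{eq:flat} does not depend on $M$. This allows us to treat every spectrum at once.
\begin{thm}[Asymptotic majorization for phase-covariant channels]\label{thm:main}
Let $\Phi$ be a phase-covariant Gaussian channel with $\tau>0$, and let $I$ be a compact subset of $(g(\nu),\infty)$. There is a sequence $\epsilon_n\to0$, depending only on $\Phi$ and $I$, such that for every $n$-mode state $\rho$ and every $K$ with $(\ln K)/n\in I$
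\begin{equation}\label{eq:main}
F_K\big(\Phi^{\otimes n}(\rho)\big)\le F_K\big(\Phi^{\otimes n}(\rho^\downarrow)\big)+\epsilon_n\,.
\end{equation}
\end{thm}
\begin{proof}
The case $(\tau,\nu)=(1,0)$ is trivial. Otherwise, choose $0<E_-<E_+$ with $g(\tau E_-+\nu)<\min I$ and $g(\tau E_++\nu)>\max I$, and put $M_\pm=\lceil e^{ng(E_\pm)}\rceil$. We claim that, uniformly over projectors $P$ of any finite rank $M$,
\begin{equation}\label{eq:layer}
F_K(\Phi(P/M))\le\Tr[\Pi_K\Phi(\Pi_M/M)]+o(1)\,.
\end{equation}
For $M_-\le M\le M_+$ this is Theorem \ref{thm:flat}. For $M>M_+$ the state $P/M$ is an average of flat states of rank $M_+$, so the left-hand side is $o(1)$ by the same theorem. For $M<M_-$ the state $\Pi_M/M$ has at most $nE_-+O(\ln n)$ photons, so the trace tends to $1$ by \eqref{eq:moments} and Chebyshev's inequality.

Now write $\rho=\sum_M\pi_MP_M/M$, where $P_M$ projects onto the first $M$ eigenvectors and $\pi_M=M(p_M-p_{M+1})$ is a probability distribution. Convexity and \eqref{eq:layer} give $F_K(\Phi\rho)\le\Tr[\Pi_K\Phi(\rho^\downarrow)]+o(1)$, and the claim follows from Ky Fan's principle.
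\end{proof}

\begin{thm}[Asymptotic majorization for phase-contravariant channels]\label{thm:contra}
Theorem \ref{thm:main} also holds for a phase-contravariant Gaussian channel that maps $\omega_E$ to $\omega_{\tau E+\nu}$ with $\tau>0$.
\end{thm}
\begin{proof}
Such a channel is the phase-covariant channel with parameters $(\tau,\nu)$ followed by a transposition \cite{qwg,cmoe}. Transposing all the output modes preserves the spectrum.
\end{proof}

We finally consider the broadcast problem that motivated the constrained entropy conjecture \cite{gse}. For pure loss and vanishing errors the converse was completed in \cite{epni}. Control of the spectrum extends it to finite errors.
\begin{thm}[Strong converse for degraded broadcast channels]\label{thm:bc}
Let two receivers obtain the outputs of $\Phi_B$ and $\Phi_C=\Phi\circ\Phi_B$, where $\Phi_B$ and $\Phi$ are phase-covariant Gaussian channels with positive gain and $\Phi$ is not unitary. Consider codes for $n$ uses that carry independent uniform messages at rates $R_B,R_C>0$, with all codewords supported on $\hat N\le nE$. If the average error probabilities satisfy $\limsup_n(\epsilon_B+\epsilon_C)<1$, then for some $0\le x\le E$
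\begin{equation}\label{eq:region}
R_B\le g(\tau_Bx+\nu_B)-g(\nu_B)\,,\qquad R_C\le g(\tau_CE+\nu_C)-g(\tau_Cx+\nu_C)\,.
\end{equation}
\end{thm}
\begin{proof}
Define $x>0$ by equality in the first inequality. It suffices to prove the second, which also forces $x\le E$. Suppose that it fails. For small $\eta>0$ we can put $s_B=R_B+g(\nu_B)-2\eta$ and choose $s_C>0$ with
\begin{equation}
g(\tau_CE+\nu_C+\eta)-R_C<s_C<g\big(\tau g^{-1}(s_B)+\nu\big)\,.
\end{equation}
Let $K_B=\lceil e^{ns_B}\rceil$ and $K_C=\lceil e^{ns_C}\rceil$. Let $\sigma_{bc}$ be the state of the first receiver for the messages $(b,c)$, and $\sigma_c$ its average over $b$. Let $\epsilon_B(c)$ and $\epsilon_C(c)$ be the error probabilities given $c$.

Let $\{\Lambda_b\}$ be the first decoder, and $Q$ a projector of rank $K_B$ that attains $F_{K_B}(\sigma_c)$. The state $\omega_{\nu_B}^{\otimes n}$ majorizes $\sigma_{bc}$ \cite{ghm}, so $\Tr(\sigma_{bc}-e^{-n(g(\nu_B)-\eta)})_+=o(1)$. Since $\sum_b\Tr Q\Lambda_b\le K_B$, the average over $b$ of $\Tr Q\Lambda_bQ\sigma_{bc}$ is $o(1)$. The triangle inequality for the Hilbert--Schmidt norm then gives $\sqrt{1-\epsilon_B(c)}\le\sqrt{1-\Tr Q\sigma_c}+o(1)$. Thus $F_{K_B}(\sigma_c)\le\epsilon_B(c)+o(1)$.

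Let $\Pi$ project onto $\hat N\le n(\tau_CE+\nu_C+\eta)$. By \eqref{eq:moments}, $\Tr\Pi\,\Phi(\sigma_c)=1-o(1)$. The second decoder $\{\Lambda'_c\}$ satisfies $\sum_c\Tr\Pi\Lambda'_c\le\Tr\Pi$, so $\Tr\Pi\Lambda'_c\Pi\le K_C$ for all but a vanishing fraction of the $c$. For these, $1-\epsilon_C(c)\le F_{K_C}(\Phi\sigma_c)+o(1)$.

Decompose $\sigma_c$ into flat states as in the proof of Theorem \ref{thm:main}. Those of rank at most $K_B$ have total weight at most $F_{K_B}(\sigma_c)$. The others are averages of flat states of rank $K_B$, and contribute $o(1)$ to $F_{K_C}(\Phi\sigma_c)$ by Theorem \ref{thm:flat}. Hence $1-\epsilon_C\le\epsilon_B+o(1)$, a contradiction.
\end{proof}

\section{Conclusions}
The failure of majorization for multimode Gaussian channels disappears for many modes, at dimensions $K$ whose exponential rate is finite and above the minimum output entropy. In this range the inputs with the fewest photons are optimal for every input spectrum, and the fluctuations of order $\sqrt n$ in the optimal output are those of the photon number.

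We have not determined the optimal decay of $\epsilon_n$, nor how far the range of $K$ can be lowered before examples such as \eqref{eq:counter} take over. The second-order region of the broadcast channel also remains open, since it involves the joint fluctuations of the spectrum and of the energy.

\appendix
\section{Fisher informations}\label{app:fisher}
For $\rho\in\mathcal S$ and $0<s<1$ define
\begin{equation}
j_s(\rho)=\frac1n\sum_{il}w_{il}\frac{(p_i-p_l)^2}{sp_i+(1-s)p_l}\,.
\end{equation}
This quantity is finite, it is positive by \eqref{eq:sumrule}, and
\begin{equation}\label{eq:jcomp}
\tfrac12\,j_{1/2}\le j_s\le\frac{j_{1/2}}{2\min(s,1-s)}\,.
\end{equation}
Part (i) of the next lemma is the Stam argument of K\"onig and Smith \cite{ks}, applied separately for each $s$.

\begin{lem}\label{lem:fisher}
Let $\rho\in\mathcal S$, $\rho_t=e^{t\mathcal L_{u,v}}\rho$, and let $\Phi$ be phase-covariant.

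(i) $1/j_s(\Phi\rho)\ge\tau/j_s(\rho)+(1-s)\nu+s\bar\nu$.

(ii) $S(\rho_t)-S(\rho)=n\int_0^t\big(u-v+\int_0^1\mu(s)j_s(\rho_{t'})\,ds\big)dt'$. The right derivative at $t=0$ is the value of the integrand there, possibly $+\infty$.

(iii) $S(\Phi\rho)-S(\rho)\le n\int_0^1\ln\big(\tau+((1-s)\nu+s\bar\nu)j_s(\rho)\big)\,ds$.

(iv) $g(E)-S(\rho)/n\le\int_0^1\ln\big((E+s)j_s(\rho)\big)\,ds$ for every $E>0$.
\end{lem}
\begin{proof}
(i) For a trace-class operator $\delta$,
\begin{equation}\label{eq:varnorm}
\sum_{il}\frac{|\delta_{il}|^2}{sp_i+(1-s)p_l}=\sup_{X\text{ bounded}}\left\{2\,\mathrm{Re}\Tr X^\dag\delta-s\Tr\rho XX^\dag-(1-s)\Tr\rho X^\dag X\right\},
\end{equation}
provided that $\delta_{il}=0$ whenever the denominator vanishes. By the Kadison--Schwarz inequality, this squared norm does not increase when a channel is applied to both $\delta$ and $\rho$. Its sum over $\delta=[a_j,\rho]$ is $nj_s(\rho)$.

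The quantum-limited attenuator has output modes $\sqrt\tau\,a_j+\sqr{}{1-\tau}\,e_j$, with the environment in the vacuum $\Omega$. The operator $x[a_j,\rho]\otimes\Omega+y\rho\otimes[e_j,\Omega]$ is mapped to $(x\sqrt\tau+y\sqrt{1-\tau})[a_j,\Phi\rho]$. Hence
\begin{equation}
(x\sqrt\tau+y\sqrt{1-\tau})^2j_s(\Phi\rho)\le x^2j_s(\rho)+y^2/s\,,
\end{equation}
and we optimize over $x$ and $y$. For the quantum-limited amplifier, replace $e_j$, $1-\tau$ and $y^2/s$ by $e_j^\dag$, $\tau-1$ and $y^2/(1-s)$. The general case follows by composition.

(ii) Integrate \eqref{eq:evol} in time with $f'(p)=1+\ln(p+\eta)$, and let $\eta\downarrow0$ by monotone convergence. In the limit $G(p)=p$, and $B$ becomes
\begin{equation}\label{eq:D}
D(p,q):=p\ln\frac pq-p+q=\int_0^1\frac{(1-s)(p-q)^2}{sp+(1-s)q}\,ds\,.
\end{equation}
This gives the integral formula. The upper bound on the derivative follows from (i). The lower bound follows from Fatou's lemma, because \eqref{eq:varnorm} makes $j_s(\rho_t)$ lower semicontinuous in $t$.

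(iii) By (i), $1/j_s(\rho_t)\ge y_t$, where $y_0=1/j_s(\rho)$ and $\dot y_t=(u-v)y_t+\mu(s)$. The integrand in (ii) is thus at most $\int_0^1\partial_t\ln y_t\,ds$.

(iv) In (iii) take $\nu=0$ and $\tau\to0$. Since $S(\Phi\rho)\ge0$, we get $-S(\rho)\le n\int_0^1\ln(sj_s)\,ds$. Now use $g(E)=\int_0^1\ln(1+E/s)\,ds$.
\end{proof}

\section{A perturbed variational problem}\label{app:var}
The use of a regularized minimizer, of its Hessian and of an interpolation between quadratic forms is taken from \cite{epni}. We need a version that includes amplifiers, allows a concave perturbation and retains a remainder, so we give the argument in full. We quote only the following scalar fact.

\begin{lem}[\cite{epni}, Section 3]\label{lem:stieltjes}
Define $\Upsilon$ on $(0,1]$ by $\Upsilon(x^2/\sinh^2x)=x\coth x$. There are $c\ge0$ and a positive measure $m$ on $[0,\infty)$ such that $-\Upsilon'(z)=c+\int(z+r)^{-1}dm(r)>0$ for $0<z\le1$.
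\end{lem}

Let $\ell=\ell(p,q)=(p-q)/\ln(p/q)$ be the logarithmic mean. For $p,q,E>0$ put $x=\frac12\ln(p/q)$, $y=\beta/2$ and $b(x)=x\coth x$, and define
\begin{equation}
W_E=\beta\,\ell\big(Ep,(E+1)q\big)\,,\qquad h_E=\frac12\left(1-\frac{b(x)-b(y)}{x-y}\right)\in(0,1)\,.
\end{equation}
Note that $\beta E\ell\le W_E\le\beta(E+1)\ell$. We also define $Y_E$ by
\begin{equation}\label{eq:Y}
\frac1{Y_E}=-\frac2\ell\int_0^1\Upsilon'\Big(\theta\frac{pq}{\ell^2}+(1-\theta)\beta^2E(E+1)\Big)d\theta
=\frac{2c}\ell+\iint\frac{2\,d\theta\,dm(r)}{\theta pq/\ell+(1-\theta)\beta^2E(E+1)\ell+r\ell}\,.
\end{equation}
The interpolation identity of \cite{epni} then takes the form
\begin{equation}\label{eq:min}
W_E=\min_{h\in\mathbb R}\left\{\big(p+\beta(E+1)\ell\big)h^2+\big(q+\beta E\ell\big)(1-h)^2+Y_E(1-2h)^2\right\},
\end{equation}
with minimizer $h_E$. To check it, note that the first two coefficients are $\ell\,(b(x)+b(y)\pm(x+y))$. Moreover $pq/\ell^2=b(x)^2-x^2$ and $\beta^2E(E+1)=b(y)^2-y^2$, so that
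\begin{equation}
b(x)+b(y)+\frac{2Y_E}{\ell}=\frac{x^2-y^2}{b(x)-b(y)}\,.
\end{equation}
The minimum is therefore $\ell\,(xb(y)-yb(x))/(x-y)$, which equals $W_E$.

Let $\Psi$ be phase-covariant with $\nu,\bar\nu>0$, and fix $E>0$ and $0<t\le1$. Put $\alpha=\tau\beta'/\beta$. Since $1/\beta=\ell(E,E+1)$, we have $\alpha\le1$. Define
\begin{equation}\label{eq:DeltaT}
\Delta(\rho)=S(\Psi\rho)-ng(E')-\alpha\big(S(\rho)-ng(E)\big)\,,\qquad T(\rho)=S(\mathcal N_{2t}\Psi\rho)-S(\mathcal N_t\Psi\rho)\,.
\end{equation}
Lemma \ref{lem:fisher} gives $0\le T\le n$. Data processing for the Holevo quantity shows that $T$ is convex.

\begin{lem}\label{lem:var}
(a) $\Delta\ge0$ on $\mathcal S$.

(b) For $\lambda\ge0$ and $\zeta>0$, the functional $\Delta(\rho)-\lambda T(\rho)+\zeta\Tr\rho\hat N^2$ has a minimizer $\rho_*\in\mathcal S$. In the eigenbasis of $\sigma=\Psi\rho_*$,
\begin{equation}\label{eq:gap}
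\sum_{i\ne l}w_{il}\,\ell(p_i,p_l)\,(\xi_{il}-\beta')^2\left[\bar\nu\,h_{E'}^2+\nu(1-h_{E'})^2\right]\le\frac{\lambda n(E'+2)}t+\zeta C_{n,E}\,.
\end{equation}
The sum runs over the support of $\sigma$, and $C_{n,E}$ depends only on $n$ and $E$.
\end{lem}
Part (a) is the linearized form of the multimode entropy inequality, known for attenuators from \cite{epni}.
\begin{proof}
Sets of states with bounded energy are compact in trace norm, and the entropy is continuous on them \cite{holevo}. The penalty is lower semicontinuous and dominates the entropies, so $\rho_*$ exists. We call it $\rho$ in this proof.

\emph{First variation.} Let $\mathcal O^E_\theta=e^{\theta\mathcal L_{E,E+1}}$. By Lemma \ref{lem:fisher}, the derivative of $S(\mathcal O_\theta^E\rho)$ at $\theta=0$ is
\begin{equation}
\mathcal I_E(\rho)=n\int_0^1\big((E+s)j_s(\rho)-1\big)\,ds\,.
\end{equation}
We have $\Psi\circ\mathcal O^E_\theta=\mathcal O^{E'}_\theta\circ\Psi$, and similarly for $\mathcal N_t$. Moreover $j_s(\sigma)\le1/\min(\nu,\bar\nu)$ and $j_s(\mathcal N_t\sigma)\le1/t$. Thus $\mathcal I_{E'}(\sigma)$ is finite, and the derivative of $T$ along the flow is at least $-n(E'+2)/t$. The adjoint generator maps $\hat N^2$ to $-2\hat N^2$ plus an affine function of $\hat N$, which is at most $C_{n,E}$. Minimality gives
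\begin{equation}\label{eq:first}
\alpha\mathcal I_E(\rho)-\mathcal I_{E'}(\sigma)\le\lambda n(E'+2)/t+\zeta C_{n,E}\,.
\end{equation}
In particular $\mathcal I_E(\rho)$ is finite. For both $\rho$ and $\sigma$ it follows that $w_{il}=0$ when exactly one of $p_i,p_l$ vanishes, so we restrict all sums to the supports.

Put $c_j=a_j-\Tr\rho a_j$, $\mathcal V=\sum_j\Tr\rho c_j^\dag c_j$ and
\begin{equation}
d_j=(E+1)c_j\rho-E\rho c_j=c_j\rho+E[a_j,\rho]=\rho c_j+(E+1)[a_j,\rho]\,.
\end{equation}
Define $c_j'$, $\mathcal V'$ and $d_j'$ in the same way from $\sigma$ and $E'$. Then
\begin{equation}\label{eq:intertwine}
\mathcal V'-nE'=\tau(\mathcal V-nE)\,,\qquad d_j'=\sqrt\tau\,\Psi(d_j)\,.
\end{equation}
It suffices to check the second identity for quantum-limited channels. It follows from $\Psi([a_j,\rho])=\sqrt\tau[a_j,\Psi\rho]$, together with $a_j\Psi(\rho)=\sqrt\tau\,\Psi(a_j\rho)$ for the attenuator and $\Psi(\rho)a_j=\sqrt\tau\,\Psi(\rho a_j)$ for the amplifier.

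For a positive weight $W(p,q)$, homogeneous of degree one, write $\|\delta\|^2_{\rho,W}=\sum_{il}|\delta_{il}|^2/W(p_i,p_l)$. For the tuple $d$ we also sum over $j$. Since $(d_j)_{il}=(c_j)_{il}\,((E+1)p_l-Ep_i)$,
\begin{equation}\label{eq:defect}
\beta\|d\|_{\rho,W_E}^2=\sum_{jil}|(c_j)_{il}|^2\big(Ep_i-(E+1)p_l\big)(\xi_{il}-\beta)=\mathcal I_E(\rho)+\beta(\mathcal V-nE)\,.
\end{equation}
With \eqref{eq:intertwine}, this yields
\begin{equation}\label{eq:diff}
\alpha\mathcal I_E(\rho)-\mathcal I_{E'}(\sigma)=\beta'\left(\tau\|d\|_{\rho,W_E}^2-\|d'\|_{\sigma,W_{E'}}^2\right).
\end{equation}

\emph{Second variation.} Let $\mathcal T$ be the space of traceless operators on the support of $\rho$ with finitely many nonzero entries in its eigenbasis. Call a pair of weights $(W,W')$ \emph{admissible} if $\|\Psi\delta\|_{\sigma,W'}\le\|\delta\|_{\rho,W}$ for all $\delta\in\mathcal T$.

For Hermitian $\delta\in\mathcal T$, compare $\rho$ with the two states $\rho\pm\theta\delta$. The penalty is linear and $-\lambda T$ is concave. By minimality, the Holevo quantity of this uniform ensemble is contracted by $\Psi$ at least by the factor $\alpha$. At the input it equals $\theta^2\|\delta\|_{\rho,\ell}^2/2+o(\theta^2)$. At the output we bound it from below by data processing, keeping a finite spectral block of $\sigma$, and then let the block grow. Therefore $(\ell,\alpha\ell)$ is admissible; non-Hermitian $\delta$ are included because $\ell$ is symmetric. The pairs $(p,p)$ and $(q,q)$ are admissible by \eqref{eq:varnorm}.

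\emph{Interpolation.} Admissibility is preserved by increasing the second weight and by positive combinations of the reciprocals of the weights. By Fatou's lemma it is preserved by pointwise limits. It is also preserved by sums and by the operation in \eqref{eq:min}, because
\begin{align}
\frac1{W_1+W_2}&=\min_k\left\{\frac{k^2}{W_1}+\frac{(1-k)^2}{W_2}\right\},\\
\frac1{\min_h\{W_1h^2+W_2(1-h)^2+Y(1-2h)^2\}}&=\min_k\left\{\frac{(1+k)^2}{W_1}+\frac{(1-k)^2}{W_2}+\frac{k^2}Y\right\}.
\end{align}
Indeed, multiply $\delta$ entrywise by the optimal $k$ at the input. The result lies in $\mathcal T$, since by homogeneity $k$ is constant on the diagonal. Its image under $\Psi$ is a competitor for the corresponding minimization at the output.

It follows that $(\ell,\ell)$ is admissible, and so is $(pq/\ell,pq/\ell)$, since $pq/\ell=\int_0^1(\theta/p+(1-\theta)/q)^{-1}d\theta$. The same integral shows that $\beta'E'(E'+1)\ge\tau\beta E(E+1)$. Thus $(\beta^2E(E+1)\ell,\,\beta'^2E'(E'+1)\ell)$ is admissible, and by \eqref{eq:Y} so is $(Y_E,Y_{E'})$. Finally,
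\begin{equation}
\alpha\beta E=\beta'(E'-\nu)\,,\qquad\alpha\beta(E+1)=\beta'(E'+1-\bar\nu)\,.
\end{equation}
We apply the operation in \eqref{eq:min} to these pairs, and bound the output minimum by its value at $h_{E'}$. This proves that $(W_E,W_{E'}-R)$ is admissible, where
\begin{equation}
R=\beta'\ell\left[\bar\nu\,h_{E'}^2+\nu(1-h_{E'})^2\right].
\end{equation}
The traceless operator $d_j$ is a limit of elements of $\mathcal T$, both in trace norm and in $\|\cdot\|_{\rho,W_E}$. By Fatou's lemma the comparison applies to it. We now use $1/(W-R)\ge1/W+R/W^2$ and $|(d'_j)_{il}|/W_{E'}=|(c_j')_{il}|\,|\xi_{il}-\beta'|/\beta'$ in \eqref{eq:diff}, and obtain
\begin{equation}\label{eq:gapfull}
\alpha\mathcal I_E(\rho)-\mathcal I_{E'}(\sigma)\ge\sum_{jil}|(c'_j)_{il}|^2\,\ell\,(\xi_{il}-\beta')^2\left[\bar\nu\,h_{E'}^2+\nu(1-h_{E'})^2\right].
\end{equation}
Together with \eqref{eq:first}, this proves (b).

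For (a), take $\lambda=0$ and keep $n$, $E$ and $\Psi$ fixed. The bracket in \eqref{eq:gapfull} is at least $\nu\bar\nu/(\nu+\bar\nu)$. Hence $\|d'\|^2_{\sigma,W_{E'}}=O(\zeta)$, and then $\|d\|^2_{\rho,W_E}=O(\zeta)$ by \eqref{eq:diff}. Let $\tilde\omega$ be $\omega_E^{\otimes n}$ displaced to the mean of $\rho$. Lemma \ref{lem:fisher}(iv) and \eqref{eq:defect} bound the relative entropy:
\begin{equation}
S(\rho\|\tilde\omega)=ng(E)-S(\rho)+\beta(\mathcal V-nE)\le\beta\|d\|_{\rho,W_E}^2=O(\zeta)\,.
\end{equation}
Since $\Delta(\rho)=\alpha S(\rho\|\tilde\omega)-S(\Psi\rho\|\Psi\tilde\omega)\ge-S(\rho\|\tilde\omega)$, the minimum of the functional is at least $-O(\zeta)$. Now let $\zeta\to0$.
\end{proof}

\section{Stability of the entropy production}\label{app:stab}
Fix rates $u,v\ge0$ with $u+v>0$, and let $E$ range over a compact subset of $(0,\infty)$. From now on, positive constants $c,C$ and implied constants may depend on these data, but never on $n$ or on the state. For small $r>0$ define
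\begin{equation}
\kappa_r(\rho)=\int_{r^2}^{1-r^2}\mu(s)\,j_s(\rho)\,ds\,.
\end{equation}
The truncation limits the contribution of pairs of eigenvalues with a very large ratio.

\begin{lem}\label{lem:stab}
For all sufficiently small $r$, all $n$ and all $\rho\in\mathcal S$, the following hold.

(a) If $S(\rho)\le n(g(E)+y)$ with $y\in\mathbb R$, then $\kappa_r(\rho)\ge A+\gamma y-Cr\ln(1/r)\,(1+|y|)$.

(b) If $S(\rho)\le n(g(E)+r)$ and $\kappa_r(\rho)\le A+r$, then
\begin{equation}\label{eq:stab}
\sum_{il}w_{il}\frac{(p_i-p_l)^2}{p_i+p_l}\min\{1,(\xi_{il}-\beta)^2\}\le Cn\,r^{1/30}\,.
\end{equation}
\end{lem}
\begin{proof}
We use Lemma \ref{lem:var} with $\Psi=\exp(r\mathcal L_{u+r,v+r})$. This channel has $\nu,\bar\nu>0$ even if $u$ or $v$ vanishes. Put $H(\rho)=(S(\Psi\rho)-S(\rho))/(nr)$. By \eqref{eq:DeltaT},
\begin{equation}\label{eq:H}
H(\rho)=u-v+A+O(r)+\frac{\alpha-1}r\Big(\frac{S(\rho)}n-g(E)\Big)+\frac{\Delta(\rho)}{nr}\,,\qquad \frac{\alpha-1}r=\gamma+O(r)\,.
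\end{equation}
In Lemma \ref{lem:fisher}(iii), use $\ln z\le z-1$ on $[r^2,1-r^2]$ and \eqref{eq:jcomp} on the rest. Since $j_{1/2}\le C\kappa_r$, we get
\begin{equation}\label{eq:Hup}
H(\rho)\le u-v+\kappa_r(\rho)+Cr\ln(1/r)\,\big(1+\kappa_r(\rho)\big)\,.
\end{equation}
Part (a) follows from \eqref{eq:H} and \eqref{eq:Hup}, because $\Delta\ge0$ and $\alpha\le1$.

For (b), set $t=r^{1/10}$ and $\lambda=t^7r$. We first bound $T$ at the minimizer $\rho_*$, and then transfer the bound to $\rho$. The parameter $\zeta$ is taken as small as needed for the given $n$, $r$ and $\rho$.

\emph{Step 1: a lower bound on $j_s$ at the minimizer.} Let $\sigma=\Psi\rho_*$. We have $\nu+\bar\nu\ge cr$, and $c\le h_{E'}\le1-c$ when $0<\xi_{il}<\beta'$. Thus \eqref{eq:gap} gives
\begin{equation}\label{eq:hot}
\sum_{0<\xi_{il}<\beta'}w_{il}\,\ell(p_i,p_l)(\xi_{il}-\beta')^2\le Cnt^6\,.
\end{equation}
Let $\varphi_s(\xi)=(e^\xi-1)/(se^\xi+1-s)$. This function is increasing, and $\varphi_s(\beta')=1/(E'+s)$. By \eqref{eq:sumrule},
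\begin{equation}
n\Big(j_s(\sigma)-\frac1{E'+s}\Big)=\sum_{il}w_{il}(p_i-p_l)\big(\varphi_s(\xi_{il})-\varphi_s(\beta')\big)\,.
\end{equation}
Only the terms with $0<\xi_{il}<\beta'$ are negative. On this range $\sum w_{il}\ell\,\xi_{il}^2\le Cnj_s(\sigma)$. By \eqref{eq:hot} and the Cauchy--Schwarz inequality, the negative terms sum to at least $-Cnt^3\sqrt{j_s(\sigma)}$. Hence, uniformly in $s$,
\begin{equation}\label{eq:jlow}
j_s(\sigma)\ge\frac1{E+s}-Ct^3\,.
\end{equation}

\emph{Step 2: an upper bound on $T$ at the minimizer.} Comparison with $\omega_E^{\otimes n}$ gives $\Delta(\rho_*)\le2t^7nr$. We claim that $y:=S(\rho_*)/n-g(E)$ is at least $-Ct^3$. If $y<0$, then $|y|\le g(E)$. Write \eqref{eq:H} also at the reference $E_1$ defined by $g(E_1)=g(E)-t^3$, where we use only $\Delta\ge0$. Subtracting the two relations gives
\begin{equation}
\big(\gamma(E)-\gamma(E_1)\big)\,|y|\le Ct^6\,,
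\end{equation}
and the claim follows from $d\gamma/dE>0$. Therefore $H(\rho_*)\le u-v+A+Ct^3$.

On the other hand, Lemma \ref{lem:fisher}(i) and (ii) give $H(\rho_*)\ge u-v+(1-Cr)\int_0^1\mu(s)j_s(\sigma)\,ds$. Together with \eqref{eq:jlow}, this yields
\begin{equation}
\int_0^1\mu(s)\Big(j_s(\sigma)-\frac1{E+s}\Big)_+ds\le Ct^3\,.
\end{equation}
We have $\mu\ge ct^2$ on $[t^2,1-t^2]$. Splitting the next integral at $t^2$ and $1-t^2$, we find
\begin{equation}
\frac{T(\rho_*)}{nt}\le\int_0^1\frac{j_s(\sigma)}{1+tj_s(\sigma)}\,ds\le\beta+Ct\,.
\end{equation}

\emph{Step 3: transfer to $\rho$.} The hypotheses, \eqref{eq:H} and \eqref{eq:Hup} give $\Delta(\rho)\le Ct^9nr$. We use the minimality of $\rho_*$ and $\Delta(\rho_*)\ge0$, and let $\zeta\to0$:
\begin{equation}
T(\rho)\le nt(\beta+Ct)+\Delta(\rho)/\lambda\le nt(\beta+C't)\,.
\end{equation}
Let $\tilde\sigma=\mathcal N_{2t}\Psi\rho$. Since $j_s$ decreases under additive noise, $\int_0^1j_s(\tilde\sigma)\,ds\le\beta+Ct$. Put $\eta=t\ln(1/t)$. Lemma \ref{lem:fisher}(iii) and \eqref{eq:jcomp} give $S(\tilde\sigma)\le n(g(E)+C\eta)$. Part (a) for the rates $(1,0)$, in the limit of no truncation, then gives
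\begin{equation}
\int_0^1(1-s)j_s(\tilde\sigma)\,ds\ge\int_0^1\frac{1-s}{E+s}\,ds-C\eta\,.
\end{equation}
Let $z_s=(E+s)j_s(\tilde\sigma)$. Writing $E+s=(E+1)-(1-s)$, we obtain $\int_0^1z_s\,ds\le1+C\eta$. Lemma \ref{lem:fisher}(iv) gives $\int_0^1\ln z_s\,ds\ge-C\eta$. Since $z-1-\ln z\ge(1-z)_+^2/2$, it follows that $\int_0^1(1-z_s)_+\,ds\le Ct^{1/3}$.

By Lemma \ref{lem:fisher}(i), $j_s(\rho)\ge(1-Cr)j_s(\tilde\sigma)$. Using $\kappa_r(\rho)\le A+r$ once more, we conclude that
\begin{equation}\label{eq:L1}
\int_{r^2}^{1-r^2}\mu(s)\Big|j_s(\rho)-\frac1{E+s}\Big|\,ds\le Ct^{1/3}\,.
\end{equation}

\emph{Step 4: the eigenvalue ratios.} By \eqref{eq:L1} there are $s_1,s_2,s_3\in[1/4,3/4]$, at mutual distance at least $1/10$, with $|j_{s_k}(\rho)-1/(E+s_k)|\le Ct^{1/3}$. Partial fractions give bounded coefficients $\theta_k$ with
\begin{equation}
\frac{(Ep-(E+1)q)^2}{\prod_k(s_kp+(1-s_k)q)}=\sum_k\frac{\theta_k}{s_kp+(1-s_k)q}\,.
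\end{equation}
Setting $(p,q)=(E+1,E)$ shows that $\sum_k\theta_k/(E+s_k)=0$. The left-hand side is at least $c\min\{1,(\ln(p/q)-\beta)^2\}/(p+q)$. We evaluate at $(p_i,p_l)$, multiply by $w_{il}(p_i-p_l)^2$ and sum, which gives \eqref{eq:stab}.
\end{proof}

\section{The flux through a spectral window}\label{app:flux}
Keep $u$, $v$ and $E$ as in Appendix \ref{app:stab}. Let $\chi>0$ be a $C^2$ function for which $\chi'/\chi$, $\chi''/\chi$ and $(1+|x|)\chi$ are bounded in absolute value by $C_0$. Constants may now also depend on $C_0$. Put
\begin{equation}
x(p)=\frac{-\ln p-ng(E)}{\sqrt n}\,,\qquad G(p)=\int_0^p\chi(x(z))\,dz\,,\qquad G_1(p)=\int_0^p\chi'(x(z))\,dz\,.
\end{equation}

\begin{lem}\label{lem:flux}
For all sufficiently large $n$ and all $\rho\in\mathcal S$,
\begin{equation}\label{eq:flux}
\mathcal B_G(\rho)\ge\sum_i\left[nA\,G(p_i)+\sqrt n\,\gamma\,x(p_i)G(p_i)+\tfrac12\sqrt n\,\Gamma\,G_1(p_i)\right]-Cn^{1/2-1/250}\,.
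\end{equation}
\end{lem}
\begin{proof}
\emph{Pointwise estimates.} Let $\theta=\chi'/\chi$, which is bounded and Lipschitz. From $G(p)=p\int_0^\infty e^{-y}\chi(x(p)+y/\sqrt n)\,dy$ we get
\begin{equation}\label{eq:slope}
\frac{d\ln p}{d\ln G}=\frac{G(p)}{p\,\chi(x(p))}=1+\frac{\theta(x(p))}{\sqrt n}+O(1/n)\,.
\end{equation}
Write $\tilde p=G(p)$, $\tilde q=G(q)$ and $\tilde\xi=\ln(\tilde p/\tilde q)$. For $p>0$, the substitution $y=\ln(\tilde p/G(z))$ gives
\begin{equation}\label{eq:Bint}
B(p,q)=\tilde p\int_0^{\tilde\xi}\big(e^{y(1+\vartheta(y))}-1\big)e^{-y}\,dy\,.
\end{equation}
Here $|\vartheta|\le C/\sqrt n$, and $\vartheta(y)=\theta(x(p))/\sqrt n+O(1/n)$ for bounded $y$. With $\vartheta=0$ the integral is $D(\tilde p,\tilde q)$, defined in \eqref{eq:D}. Let
\begin{equation}
k(p,q)=\int_{n^{-2}}^{1-n^{-2}}\frac{\mu(s)(p-q)^2}{sp+(1-s)q}\,ds\le C\ln n\,\frac{(p-q)^2}{p+q}\,.
\end{equation}
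We claim that, for all $p$ and $q$,
\begin{equation}\label{eq:crude}
uB(p,q)+vB(q,p)\ge\Big(1-\frac{C\ln n}{\sqrt n}\Big)\,k(\tilde p,\tilde q)\,.
\end{equation}
If $\tilde\xi\le4\ln n$, a comparison of the integrands in \eqref{eq:Bint} gives $B(p,q)\ge(1-C\ln n/\sqrt n)D(\tilde p,\tilde q)$. This also holds for $p=0$, where $B=D=\tilde q$. If $\tilde\xi>4\ln n$, the part of \eqref{eq:Bint} with $y\le4\ln n$ already exceeds $2\tilde p\ln n$. The integral \eqref{eq:D} for $D(\tilde p,\tilde q)$, restricted to $s\ge n^{-2}$, is at most $2\tilde p\ln n$. Adding the same estimates with $p$ and $q$ exchanged proves \eqref{eq:crude}.

Now put $e=\min\{1,|\tilde\xi-\beta|\}+n^{-1/2}$, and evaluate $\theta$ at $x(\max(p,q))$. Then
\begin{equation}\label{eq:fine}
uB(p,q)+vB(q,p)\ge\Big(1+\frac{\Gamma\theta}{2A\sqrt n}-\frac{Ce\ln n}{\sqrt n}\Big)\,k(\tilde p,\tilde q)\,.
\end{equation}
For $|\tilde\xi-\beta|>\beta/2$ this follows from \eqref{eq:crude}. Otherwise, expanding \eqref{eq:Bint} shows that the left-hand side is
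\begin{equation}
k(\tilde p,\tilde q)+\frac{\theta\,\tilde\xi^2(u\tilde p+v\tilde q)}{2\sqrt n}+O(\tilde p/n)\,.
\end{equation}
At $\tilde\xi=\beta$ we have $\tilde\xi^2(u\tilde p+v\tilde q)=\Gamma\,(\tilde p-\tilde q)$ and $k=(A+O(n^{-2}))(\tilde p-\tilde q)$. The ratio of these two quantities is Lipschitz in $\tilde\xi$ on this range, which proves \eqref{eq:fine}.

We also need the function $G_+=G+G_1/(2C_0)$, whose derivative lies between $G'/2$ and $3G'/2$. It satisfies
\begin{equation}\label{eq:plus}
k\big(G_+(p),G_+(q)\big)\le\Big(1+\frac\theta{2C_0}+Ce\Big)\,k(\tilde p,\tilde q)\,.
\end{equation}
For $|\tilde\xi-\beta|>\beta/2$ this follows from the bounds on the derivative. Otherwise it follows from the homogeneity of $k$, since $G_+/G=1+\theta/(2C_0)+O(n^{-1/2})$ at both $p$ and $q$.

\emph{Localized states.} Let $\pi_{il}=w_{il}\,k(G(p_i),G(p_l))$ and
\begin{equation}
Z=\sum_iG(p_i)\,,\qquad X=\sum_ix(p_i)G(p_i)\,,\qquad Z_1=\sum_iG_1(p_i)\,.
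\end{equation}
By \eqref{eq:slope}, $Z$ and $X$ are bounded, and $|Z_1|\le C_0Z$. The state $\tilde\rho=G(\rho)/Z$ belongs to $\mathcal S$, and Klein's inequality gives
\begin{equation}\label{eq:Sloc}
S(\tilde\rho)\le-\Tr\tilde\rho\ln\rho=ng(E)+\sqrt n\,X/Z\,.
\end{equation}
We have $\sum\pi_{il}=nZ\kappa_{1/n}(\tilde\rho)$, so Lemma \ref{lem:stab}(a) with $r=1/n$ yields
\begin{equation}\label{eq:lsi}
\sum_{il}\pi_{il}\ge nAZ+\sqrt n\,\gamma X-C\ln n\,.
\end{equation}
The same argument for $G_+$, combined with \eqref{eq:plus}, yields
\begin{equation}\label{eq:lsiplus}
\sum_{il}\pi_{il}\Big(1+\frac{\theta_{il}}{2C_0}+Ce_{il}\Big)\ge nA\Big(Z+\frac{Z_1}{2C_0}\Big)-C\sqrt n\,.
\end{equation}
Here $\theta_{il}$ and $e_{il}$ are the values of $\theta$ and $e$ for the pair $(p_i,p_l)$. We distinguish three cases.

If $Z\le n^{-1/8}$, then \eqref{eq:crude} and \eqref{eq:lsi} give \eqref{eq:flux} with an error $O(n^{3/8}\ln n)$.

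If $Z>n^{-1/8}$ and $\sum\pi_{il}\ge nZ(A+n^{-1/4})$, then \eqref{eq:crude} gives $\mathcal B_G(\rho)\ge nAZ+n^{5/8}/2$. This exceeds the right-hand side of \eqref{eq:flux} for large $n$.

In the remaining case, \eqref{eq:Sloc} shows that $\tilde\rho$ satisfies the hypotheses of Lemma \ref{lem:stab}(b) with $r=n^{-1/4}$. By the Cauchy--Schwarz inequality and the upper bound on $k$,
\begin{equation}\label{eq:esum}
\sum_{il}\pi_{il}\,e_{il}\le Cn^{1-1/240}\sqrt{\ln n}\,.
\end{equation}
Subtracting $\sum\pi_{il}\le nAZ+Cn^{3/4}$ from \eqref{eq:lsiplus}, we get
\begin{equation}\label{eq:thetasum}
\sum_{il}\pi_{il}\,\theta_{il}\ge nAZ_1-Cn^{1-1/240}\sqrt{\ln n}\,.
\end{equation}
We sum \eqref{eq:fine} with the weights $w_{il}$ and insert \eqref{eq:lsi}, \eqref{eq:esum} and \eqref{eq:thetasum}. The result is
\begin{equation}
\mathcal B_G(\rho)\ge nAZ+\sqrt n\,\gamma X+\tfrac12\sqrt n\,\Gamma Z_1-Cn^{1/2-1/240}(\ln n)^{3/2}\,,
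\end{equation}
which implies \eqref{eq:flux}.
\end{proof}

\end{document}
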